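# Uniform Restricted Isometry for Matrix Completion Via Row and Column Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of low rank plus sparse recovery sometimes assume that sampling entries is nearly an isometry on all incoherent tangent spaces at once. A single row can violate this assumption. We ask when single rows and columns are the only obstruction. For $\mu$-incoherent $d\times d$ matrices of rank $r$, we show that $O(\mu r(r+\log d)d)$ random entries suffice. The term $\mu r^2d$ is necessary: with fewer entries, two distinct matrices can be almost perfectly sampled in every row and column and still agree on all observations. We also show that isometry on the incoherent matrices themselves, without their tangent spaces, takes only $\Theta(\mu rd\log(\mu r))$ entries. The results give guarantees for matrix completion and robust PCA that hold even when the matrix depends on the sampled positions.

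**Keywords:** Restricted Isometry, Low Rank Models, Matrix Completion, Robust PCA

**AMS subject classifications:** 15A83, 60B20, 90C26

## 1 Introduction

A low rank matrix can be recovered stably from a few entries only if those entries preserve the size of its low rank perturbations. For one incoherent matrix, fixed before sampling, this is well understood. Iterative methods call for more, because their iterates depend on the sample.

Sagan and Mitchell [1] analyze alternating proximal gradient descent under a restricted isometry property (RIP) that covers every incoherent tangent space (their Definition 3). They apply it to differences between the iterates and the ground truth. For entry sampling they cite a theorem of Recht [2] (their Lemma 4), but that theorem concerns one tangent space chosen in advance.

The order of the quantifiers matters. Suppose at most half of row $i$ is observed, and let $v$ be the indicator of its unobserved positions. The tangent space of the $2$-incoherent matrix $\mathbf 1v^T$ contains $e_iv^T$, which vanishes on the sample.

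This failure is easy to detect, since it shows up in one $r\times r$ Gram matrix attached to row $i$. We ask how many samples are needed before *every* failure of the RIP can be detected in a single row or column.

### 1.1 Summary of Contributions

Each entry of a $d_1\times d_2$ matrix is placed in $\Omega$ independently with probability $p$. We assume $d_1\le d_2$ and write $d=d_1+d_2$ and $n=pd_1d_2$. A *line* is a row or a column. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Definition 1.** Let $1\le\mu r\le d_1$. The set $\mathcal M$ consists of the matrices of rank at most $r$ whose compact singular value decomposition $U\Sigma V^T$ has rows satisfying $\|U_i\|^2\le\mu r/d_1$ and $\|V_j\|^2\le\mu r/d_2$.

For square matrices and a small constant distortion, our results are as follows.

| Isometry required simultaneously on | Sufficient $n$ | Necessary $n$ |
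|---|---|---|
| all matrices in $\mathcal M$ | $C\mu rd\log(2\mu r)$ | $c\mu rd\log(\mu r)$ |
| all incoherent tangent spaces that are well sampled on each line | $C\mu r(r+\log d)d$ | $c\mu r^2d$, for $r\ge C\log d$ |

The necessary conditions apply while $p$ is below a constant. The second row is the main result (Theorems 1 and 2). Its upper bound also covers differences of incoherent matrices, with no dependence on condition numbers. The first row (Theorem 3) shows that uniformity alone does not cost a second factor of $r$. That factor comes from the interaction between row and column perturbations.

### 1.2 Related Works

For a fixed tangent space, $O(\mu rd\log d)$ entries give the RIP [2]. The same order is now known to suffice for recovering a fixed matrix, both by nuclear norm minimization [3, 4] and by a nonconvex method [5]. Cai, Lu and You [6] transfer the isometry from a fixed tangent space to nearby ones. Kelner et al. [7] recover most lines of a fixed matrix without incoherence.

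The closest work to Theorems 1 and 2 is that of Bhojanapalli and Jain [8]. They give a recovery guarantee for all matrices at once from $O(\mu^2r^2d)$ entries on an expander. They require the singular vectors to have a nearly scalar Gram matrix on *every* set whose size is the degree, and they show that incoherence alone is not enough. We test only the sets actually sampled. We obtain the isometry with $\mu r^2$ in place of $\mu^2r^2$, and we show that under this test the factor $r^2$ is necessary for any method. We know of no earlier lower bound of this kind.

The closest work to Theorem 3 is that of Meka, Jain and Dhillon [9]. They prove an RIP on entrywise incoherent matrices from $O(\mu^2r^2d\log d)$ entries. The max-norm bounds of Foygel and Srebro [10] give a one-sided version with $\min\{r,(\sigma_1/\sigma_r)^2\}\mu^2rd$ entries, times a cubed logarithm. Theorem 3 is two-sided, is free of the condition number, and has the optimal order.

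Several ideas in the proofs are borrowed. Grouping lines by dyadic size comes from the Kahn–Szemerédi method, as in [11]. Treating level sets of entries separately follows Haviv and Regev [12]. The use of Grothendieck's inequality follows Srebro and Shraibman [13]. Lemma 5 is modeled on Talagrand's ellipsoid theorem and van Handel's interpolation method [14, 15], with a log-determinant in place of a uniformly convex norm.

## 2 Analysis on Tangent Spaces

### 2.1 Restricted Isometry and the Line Test

Let $\xi_{ij}$ be the indicator of $(i,j)\in\Omega$, and let $\mathcal P_\Omega$ set the other entries to zero. Write
$$\|X\|_\Omega=p^{-1/2}\|\mathcal P_\Omega X\|_F,\qquad \mathcal R(X,Y)=\frac1p\sum_{i,j}(\xi_{ij}-p)X_{ij}Y_{ij}.$$
Thus $\mathcal R(X,X)=\|X\|_\Omega^2-\|X\|_F^2$.

**Definition 2.** A nonzero matrix $L=U\Sigma V^T$ has tangent space $\mathcal T(L)=\{AV^T+UB^T\}$. Its *isometry constant* $\kappa(L)$ is the maximum of $|\mathcal R(X,X)|$ over $X\in\mathcal T(L)$ with $\|X\|_F=1$. Its *line constant* $\kappa_0(L)$ is the largest spectral norm among the matrices
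$$\frac1p\sum_j\xi_{ij}V_jV_j^T-I\quad(i\le d_1),\qquad \frac1p\sum_i\xi_{ij}U_iU_i^T-I\quad(j\le d_2).$$

Equivalently, $\kappa_0$ is the same maximum restricted to the tangent matrices $e_ia^TV^T$ and $Ube_j^T$. Hence $\kappa_0\le\kappa$. We use the parameters
$$\beta=\frac{\mu r}{d_1},\qquad h=r+\log d,\qquad \delta=\sqrt{\frac{\beta h}{p}}=\sqrt{\frac{\mu r(r+\log d)d_2}{n}}.$$

### 2.2 Main Result

**Theorem 1.** *Suppose $\delta\le1$. With probability at least $1-d^{-3}$, every nonzero $L\in\mathcal M$ and all $H,H'\in\mathcal T(L)\cup(\mathcal M-L)$ satisfy*
$$|\mathcal R(H,H')|\le\Big(\kappa_0(L)+C\delta\sqrt{1+\kappa_0(L)}\Big)\|H\|_F\|H'\|_F.$$
*In particular, $\kappa_0(L)\le\kappa(L)\le\kappa_0(L)+C\delta\sqrt{1+\kappa_0(L)}$.*

The next theorem shows that the term $r$ in $h$ cannot be reduced.

**Theorem 2.** *Suppose $r\ge2$, $\mu\ge2$, $p\le1/2$ and $\eta:=\sqrt{\mu rd_2\log(d)/n}\le c$. With probability at least $1-C/d$, there is $L\in\mathcal M$ of rank $r$ and condition number at most $2$ with*
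$$\kappa_0(L)\le C\eta,\qquad \kappa(L)\ge c\min\Big\{1,\sqrt{\mu r^2d_2/n}\Big\}.$$
*If also $n\le\mu r^2d_2/12$, then $L$ lies on a nontrivial segment of rank $r$ matrices in $\mathcal M$ that all agree on $\Omega$ and all have line constant at most $C\eta$.*

For example, take $d_1=d_2$, $\mu=2$, $r\approx d^{1/3}$ and $n\approx r^2d_2/6$. Every line constant on the segment tends to zero, yet the observations do not determine the matrix.

### 2.3 Proof of Main Result

Call a matrix with $r$ columns *flat* if its spectral norm is at most $1$ and its rows have norm at most $2\sqrt\beta$. The following lemma, proved in Section 2.4, controls the interaction between row and column perturbations.

**Lemma 1.** *Suppose $\delta\le1$. With probability at least $1-d^{-3}$, all flat $U,V$ and all $A,B$ with $\|A\|_F,\|B\|_F\le1$ satisfy*
$$|\mathcal R(AV^T,UB^T)|\le C\delta\big(1+\|AV^T\|_\Omega+\|UB^T\|_\Omega\big).$$

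*Proof of Theorem 1.* Let $L=U\Sigma V^T$ and $\|H\|_F=\|H'\|_F=1$. When applying Lemma 1, pad factors with zero columns if necessary. Decompose $H$ orthogonally as
$$H=AV^T+UB^T+W,\qquad W=(I-UU^T)H(I-VV^T),\tag{1}$$
where $A=HV$ and $B=(I-VV^T)H^TU$. Then $\|A\|_F^2+\|B\|_F^2\le1$.

If $H\in\mathcal T(L)$, then $W=0$. Otherwise $H=\tilde U\tilde\Sigma\tilde V^T-L$ with the first term in $\mathcal M$, and
$$W=\bar U\tilde\Sigma\bar V^T,\qquad \bar U=(I-UU^T)\tilde U,\qquad \bar V=(I-VV^T)\tilde V.$$
The matrices $\bar U,\bar V$ are flat by the triangle inequality. Also $\|\bar U\tilde\Sigma\|_F=\|(I-UU^T)H\|_F\le1$, and likewise $\|\bar V\tilde\Sigma\|_F\le1$. So $W$ can serve as either argument in Lemma 1. Using it as both gives
$$\|W\|_\Omega^2\le1+C\delta(1+2\|W\|_\Omega),$$
and hence $\|W\|_\Omega\le C$. By Definition 2, $\|AV^T\|_\Omega^2$ and $\|UB^T\|_\Omega^2$ are at most $1+\kappa_0$.

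Decompose $H'$ in the same way and expand $\mathcal R(H,H')$ into nine terms. Summing line by line,
$$|\mathcal R(AV^T,A'V^T)|+|\mathcal R(UB^T,UB'^T)|\le\kappa_0\big(\|A\|_F\|A'\|_F+\|B\|_F\|B'\|_F\big)\le\kappa_0.$$
Lemma 1 bounds each of the other seven terms by $C\delta\sqrt{1+\kappa_0}$. ∎

The construction for Theorem 2 biases one coordinate of the right factor on the positions observed in a given row. The Gram matrices do not detect this bias, because that coordinate has constant square and is independent of the others.

*Proof of Theorem 2.* **Construction.** Since $\eta\le c$, we have $p/\beta\ge3$. Set
$$m=\lfloor1/\beta\rfloor+1\le\frac4{3\beta},\qquad s=\min\{r-1,m\},\qquad t=\lceil m/s\rceil.$$
Choose disjoint sets of rows $F_1,\dots,F_s$ of size $t$ and $G_1,\dots,G_{r-1}$ of size $m$. They fit, since $m\le st\le2m$ and $(r+1)m\le2d_1/\mu$. Let $F=\bigcup_aF_a$. If $t\ge2$, then $s=r-1$ and $t\le6/(\beta r)$. Therefore
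$$pt\le\max\Big\{\frac12,\ \frac{6n}{\mu r^2d_2}\Big\}.\tag{2}$$

Let $K_{aj}=\sum_{i\in F_a}\xi_{ij}$. These variables are independent copies of $K\sim\mathrm{Bin}(t,p)$. Fix a median $\bar k$ of $K$, taking $\bar k=0$ when $pt\le1/2$.

For $a\le s$, put $x_a(j)=1$ if $K_{aj}>\bar k$ and $x_a(j)=-1$ if $K_{aj}<\bar k$. Break ties with independent coins, biased so that $\mathbb Ex_a(j)=0$. For $s<a\le r$, let $x_a(j)$ be fresh uniform signs. The matrix $Z=[x_1,\dots,x_r]$ then has independent uniform sign entries. Define
$$L=\mathbf 1_Fx_r^T+\sum_{a<r}\mathbf 1_{G_a}x_a^T.$$

**Line constant.** For each $i$, the matrices $\xi_{ij}Z_jZ_j^T$ are independent over $j$ and have mean $pI$. Indeed, $\xi_{ij}$ is coupled to at most one coordinate of $Z_j$, so each off-diagonal entry contains an independent factor of mean zero.

We use the matrix Chernoff inequality [16]. A sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, with total mean $MI$, deviates from its mean by more than $\epsilon M$ with probability at most $2re^{-\epsilon^2M/(3R)}$ for $\epsilon\le1$. Hence, with probability $1-O(d^{-2})$, the matrices
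$$\frac1{d_2}Z^TZ\qquad\text{and}\qquad\frac1{pd_2}\sum_j\xi_{ij}Z_jZ_j^T\quad(i\le d_1)$$
are all within $C\eta$ of $I$. So the orthonormal basis $Z(Z^TZ)^{-1/2}$ of the row space has squared row norms below $2r/d_2$, and the Gram matrix of each row in Definition 2 is within $C\eta$ of $I$.

The column space has a basis of normalized indicators of disjoint sets of size at least $m$. Its squared row norms are at most $1/m<\beta$. Its Gram matrices are diagonal, with normalized binomial counts as entries. These are all within $C\eta$ of $1$ with probability $1-O(d^{-2})$.

Thus $L$ has rank $r$, satisfies Definition 1 with strict inequalities, and has $\kappa_0(L)\le C\eta$. Its condition number is at most $\sqrt2(1+C\eta)\le2$.

**Isometry constant.** The matrices
$$X=\sum_{a\le s}\mathbf 1_{F_a}x_a^T,\qquad Y=\mathbf 1_F\mathbf 1^T$$
lie in $\mathcal T(L)$, and each has squared Frobenius norm $std_2$. Since $\mathcal R$ is symmetric,
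$$\kappa(L)\ge\frac{\mathcal R(X,Y)}{std_2}=\frac1{pstd_2}\sum_{a\le s}\sum_j(K_{aj}-pt)x_a(j).$$
The right side has mean $\gamma=\mathbb E|K-\bar k|/(pt)$ and variance at most $1/(pstd_2)$.

Let $\sigma^2=tp(1-p)$. Hölder's inequality and $\mathbb E(K-pt)^4\le\sigma^2+3\sigma^4$ give $\mathbb E|K-pt|\ge\sigma^2/\sqrt{1+3\sigma^2}$. Also $\mathbb E|K-pt|\le2\mathbb E|K-\bar k|$. Hence $\gamma\ge\frac14(1+3pt)^{-1/2}$.

Since $pst\ge1$, Chebyshev's inequality gives $\kappa(L)\ge\gamma/2$ with probability $1-O(1/d)$. Now (2) gives the stated bound.

**Nonuniqueness.** If $n\le\mu r^2d_2/12$, then $\bar k=0$ by (2). So $x_a(j)=1$ whenever column $j$ has an observation in $F_a$, and $X-Y$ vanishes on $\Omega$. It is nonzero except with probability at most $2^{-d_2}$.

With $F_a=\emptyset$ for $a>s$,
$$L+\tau(X-Y)=\mathbf 1_F(x_r-\tau\mathbf 1)^T+\sum_{a<r}(\mathbf 1_{G_a}+\tau\mathbf 1_{F_a})x_a^T.$$
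This has rank at most $r$ for every $\tau$. For small $|\tau|$, continuity shows that it has rank $r$, belongs to $\mathcal M$, and has line constant at most $C\eta$. ∎

### 2.4 Proofs of Supporting Lemmas

We use two elementary devices.

*Nets.* A compact symmetric convex set in $\mathbb R^k$ contains at most $5^k$ points on which every seminorm attains at least half of its maximum over the set. One can take a $\frac12$-net in the set's own norm.

*Levels.* Given a number $\rho_v\ge0$ for each line $v$, assign level $k\in\mathbb Z$ to $v$ when $2^{k-1}<\rho_v\le2^k$. Let $I_k$ and $J_k$ be the rows and columns of level $k$. The entries whose two lines both have $\rho_v>0$ are partitioned into the blocks
$$I_{\ge k}\times J_k\qquad\text{and}\qquad I_k\times J_{>k}.$$
Put $N_k=\sum_{v:\,\rho_v>2^{k-1}}\lceil2^{-k}\rho_v\rceil$, which bounds the number of lines in either block. Since $\lceil x\rceil\le2x$ for $x>1/2$,
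$$\sum_k4^kN_k\le2\sum_v\rho_v\sum_{k:\,2^k<2\rho_v}2^k\le8\sum_v\rho_v^2.\tag{3}$$

Write $[X]=\|\mathcal P_\Omega X\|_F+\sqrt p\|X\|_F$ and $\Lambda=p/\beta$, so that $\Lambda\ge h$. We first bound a single block.

**Lemma 2.** *With probability at least $1-d^{-3}/2$, the following holds for all nonempty sets of rows $I$ and columns $J$. Let $X=AV^T$ and $Y=UB^T$ be supported on $I\times J$, with $A,U\in\mathbb R^{I\times r}$ and $V,B\in\mathbb R^{J\times r}$. Suppose the rows of $U,V,B$ have norm at most $1$ and $\|V\|_2^2\le1/\beta$. Then, with $N=|J|+\sum_{i\in I}\max\{1,\lceil\|A_i\|\rceil\}$,*
$$p|\mathcal R(X,Y)|\le C\sqrt{hN}\big([X]+\sqrt{\Lambda N}\big).$$

*Proof.* Fix $I$, $J$ and the integers $m_i=\max\{1,\lceil\|A_i\|\rceil\}$. For a given $N$ there are at most $d^N$ choices. Let $u=C_1hN$, where $C_1$ is a large constant.

Let $\mathcal B$ be the set of $A$ whose rows have norm at most $1$. Take nets for $\mathcal B$ and for the permitted sets of $U$, $V$ and $B$. Also take at most $\prod_i(1+2m_i)^r\le3^{rN}$ matrices that approximate, within distance $1$ in each row, every $A$ with $\|A_i\|\le m_i$. Let $\mathcal N$ consist of these matrices and the net of $\mathcal B$.

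*Step 1.* For $A$ in the net of $\mathcal B$ and $V$ in its net, the entries of $AV^T$ are at most $1$ in absolute value, and $p\|AV^T\|_F^2\le\Lambda N$. By Chernoff's bound, $\|\mathcal P_\Omega(AV^T)\|_F^2\le2\Lambda N+u$ except with probability $e^{-u}$. If this holds for all such pairs, the net property gives
$$[AV^T]\le C\sqrt{\Lambda N}\qquad\text{for all }A\in\mathcal B\text{ and all permitted }V.\tag{4}$$

*Step 2.* Fix $A\in\mathcal N$ and fix $U,B$ in their nets. We claim that, except with probability $4\cdot5^{rN}e^{-u}$,
$$p|\mathcal R(AV^T,Y)|\le8\sqrt u\,[AV^T]\qquad\text{for all }V\in\mathbb R^{J\times r}.\tag{5}$$

Let $\Omega'$ be an independent copy of $\Omega$, and let $E=\Omega\triangle\Omega'$. Given $E$, the differences $\xi_e-\xi'_e$ for $e\in E$ are independent uniform signs. The matrices $\mathcal P_E(AV^T)$ form a space of dimension at most $rN$, and $|Y_e|\le1$. Apply Hoeffding's inequality on a net of the unit ball of this space. Except with probability $2\cdot5^{rN}e^{-u}$, we obtain
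$$\Big|\sum_e(\xi_e-\xi'_e)X_eY_e\Big|\le2\sqrt{2u}\,\|\mathcal P_EX\|_F\qquad\text{for all }X=AV^T.\tag{6}$$

Suppose $\Omega$ violates (5), and fix a violating $X$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ over $\Omega'$, both $|\sum_e(\xi'_e-p)X_eY_e|$ and $\|\mathcal P_{\Omega'}X\|_F$ are at most $2\sqrt p\|X\|_F$. In that case (6) fails, since otherwise (5) would hold for $X$. This proves the claim.

*Step 3.* The total failure probability is at most $\sum_{N\ge2}Cd^N5^{3rN}e^{-C_1hN}\le d^{-3}/2$. On the remaining event, the net property extends (5) to all permitted $U,B$, at the cost of a factor $4$.

Write $A=A'+A''$ with $A'\in\mathcal N$ and $A''\in\mathcal B$. By (4) and (5), the contribution of $A'$ is at most $C\sqrt{hN}([X]+\sqrt{\Lambda N})$. The contribution of $A''$ is at most twice the largest contribution of a point in the net of $\mathcal B$. By (4) and (5) again, this is at most $C\sqrt{hN}\sqrt{\Lambda N}$. ∎

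*Proof of Lemma 1.* Assume Lemma 2 and its version with rows and columns exchanged, which has the same proof. Let $X=AV^T$ and $Y=UB^T$. Divide $U,V$ by $2\sqrt\beta$ and multiply $A,B$ by $2\sqrt\beta$. Define levels using the row norms of the rescaled $A$ and $B$. Then $\sum_k4^kN_k\le64\beta$ by (3). Lines with $\rho_v=0$ contribute nothing.

Let $X^{(k)},Y^{(k)}$ be the restrictions to $I_{\ge k}\times J_k$. Lemma 2 applies to $2^{-k}X^{(k)}$ and $2^{-k}Y^{(k)}$, with $N\le N_k$. It gives
$$p|\mathcal R(X^{(k)},Y^{(k)})|\le C2^k\sqrt{hN_k}\big([X^{(k)}]+2^k\sqrt{\Lambda N_k}\big).$$
The blocks are disjoint, so $\sum_k[X^{(k)}]^2\le2[X]^2$. By Cauchy–Schwarz, the sum over $k$ is at most
$$C\sqrt{h\beta}\,\big([X]+\sqrt p\big)\le Cp\delta(1+\|X\|_\Omega).$$
The blocks $I_k\times J_{>k}$ give the same bound with $Y$ in place of $X$. ∎

## 3 Analysis on Incoherent Matrices

### 3.1 Main Result

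Put $\ell=\log(e+pd)$.

**Theorem 3.** *With probability at least $1-Cd^{-2}$, every $X\in\mathcal M$ satisfies*
$$\big|\|X\|_\Omega-\|X\|_F\big|\le C\sqrt{\frac{\mu rd_2\ell}{n}}\;\|X\|_F.$$
*Conversely, suppose $d_1=d_2$, $\mu r\ge16$, $p\le1/8$ and $pd\le\frac1{16}\mu r\log(\mu r)$. Then for every set of at most $pd_1^2$ positions, some nonzero $X\in\mathcal M$ vanishes on that set.*

For square matrices, distortion $\epsilon\le1$ therefore holds once $n\ge C\epsilon^{-2}\mu rd\log(2\mu r/\epsilon)$.

### 3.2 Proof of Main Result

The max-norm $\|X\|_{\max}$ is the minimum of $\max_i\|A_i\|\cdot\max_j\|V_j\|$ over all factorizations $X=AV^T$, of any inner dimension.

**Lemma 3.** *With probability at least $1-Cd^{-2}$, every block $I\times J$ and every $X$ supported on it satisfy*
$$\big|\|\mathcal P_\Omega X\|_F-\sqrt p\|X\|_F\big|\le C\sqrt{\ell(|I|+|J|)}\,\|X\|_{\max}.$$

*Proof of Theorem 3.* Let $X=U\Sigma V^T\in\mathcal M$, and define levels using the Euclidean norms of its lines. These are the row norms of $U\Sigma$ and $V\Sigma$.

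Use the factorization $U(V\Sigma)^T$ on $I_{\ge k}\times J_k$, and $(U\Sigma)V^T$ on $I_k\times J_{>k}$. Each block then has max-norm at most $2^k\sqrt\beta$. By Lemma 3, the triangle inequality in $\ell_2$ over blocks, and (3),
$$\big|\|\mathcal P_\Omega X\|_F-\sqrt p\|X\|_F\big|^2\le C\ell\beta\sum_k4^kN_k\le C\ell\beta\|X\|_F^2.$$
This proves the first statement.

For the converse we use the Kővári–Sós–Turán counting argument. Let $t=\lceil d_1/(\mu r)\rceil\le2d_1/(\mu r)$, and choose $t$ distinct rows at random. At least $d_1/2$ columns contain at most $2pd_1$ of the given positions. Each such column has no given position in the chosen rows with probability at least
$$(1-4p)^t\ge e^{-8pt}\ge(\mu r)^{-1/2}.$$
Since $d_1/(2\sqrt{\mu r})\ge t$, some $t\times t$ block contains no given position. Its indicator belongs to $\mathcal M$. ∎

### 3.3 Proofs of Supporting Lemmas

In the next two lemmas, $E\subseteq I\times J$, $N=|I|+|J|$, $\theta\ge1$ and $|E|\le Ne^\theta$. We write $|z|=\max_{e\in E}|z_e|$.

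**Lemma 4.** *Let $\varepsilon_e$ be independent uniform signs. With probability at least $1-e^{-N\theta}$, every $X$ with $\|X\|_{\max}\le1$ satisfies*
$$\Big|\sum_{e\in E}\varepsilon_eX_e^2\Big|\le C\big(\sqrt{N\theta}\,\|\mathcal P_EX\|_F+N\theta\big).$$

Its proof rests on an entropy bound that holds for all scales together.

**Lemma 5.** *Suppose $|E|\ge N$. There are probability measures $\nu_0,\nu_1,\dots$ on $\mathbb R^E$ with the following property. For every $X$ with $\|X\|_{\max}\le1$, the numbers $\Gamma_m=-\log\nu_m\{z:|z-X|\le2^{-m}\}$ satisfy $\sum_m4^{-m}\Gamma_m\le CN\theta$.*

*Proof of Lemma 5.* Let $\mathcal K$ be the set of positive semidefinite matrices indexed by $I\sqcup J$ with diagonal at most $1$. In this proof $I_N$ is the identity. The function $\Phi(P)=\log\det(I_N+P)$ is strictly concave on $\mathcal K$ and takes values in $[0,N]$.

We define a Markov chain, which does not depend on $X$, and let $\nu_m$ be the law of its state $z^m$. Start at $z^0=0$. Given $z^m$, put $t=2^{-m}$ and proceed as follows.

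1. Let $P$ maximize $\Phi$ over $\{P\in\mathcal K:|P-z^m|\le2t\}$. If this set is empty, let $P=0$.
2. Draw $q=\lceil C_1\theta/t^2\rceil$ independent vectors $g\sim\mathcal N(0,I_N+P)$. For $(i,j)\in E$, let $z^{m+1}_{ij}$ be the average of $g_ig_j$.
3. Overwrite $N$ distinct, uniformly chosen coordinates by independent uniform values in $[-1,1]$.

Fix $X$ with $\|X\|_{\max}\le1$. It is the off-diagonal block of a member of $\mathcal K$, so
$$f(t)=\max\{\Phi(Q):Q\in\mathcal K,\ |Q-X|\le t\}$$
is well defined and nondecreasing.

Suppose $|z^m-X|\le t$, and let $Q$ attain $f(t/4)$. Then $Q$ is feasible in step 1, so first-order optimality gives $\operatorname{tr}((I_N+P)^{-1}(Q-P))\le0$. Also $|P-X|\le3t$. The Kullback–Leibler divergence of $\mathcal N(0,I_N+Q)$ from $\mathcal N(0,I_N+P)$ is therefore
$$\tfrac12\Big[\operatorname{tr}\big((I_N+P)^{-1}(Q-P)\big)+\Phi(P)-\Phi(Q)\Big]\le\tfrac12\big[f(4t)-f(t/4)\big].$$

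Call a coordinate $e$ *bad* if its value after step 2 differs from $Q_e$ by more than $t/4$. Suppose first that the vectors had covariance $I_N+Q$. For large $C_1$, Bernstein's inequality makes each coordinate bad with probability at most $e^{-\theta}/2$. So at most $N$ coordinates are bad with probability at least $1/2$.

By the data processing inequality, an event of probability at least $1/2$ under one law has probability at least $\frac14e^{-2D}$ under a second, where $D$ is the divergence of the first from the second. Under the true covariance, the event thus has probability at least
$$\tfrac14\exp\big(-q[f(4t)-f(t/4)]\big).$$

Step 3 then selects all bad coordinates with probability at least $\binom{|E|}{N}^{-1}\ge e^{-N(\theta+1)}$. All overwritten values land within $t/2$ of $X$ with probability at least $(t/4)^N$. When these events occur, $|z^{m+1}-X|\le t/2$. Hence $\Gamma_0=0$ and
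$$\Gamma_{m+1}\le\Gamma_m+C\theta4^m\big[f(2^{2-m})-f(2^{-2-m})\big]+CN(\theta+m).$$
Multiply by $4^{-m}$ and sum, after iterating this inequality. The differences of $f$ telescope to at most $4N$, which proves the lemma. ∎

*Proof of Lemma 4.* The statement is trivial when $|E|<N$. Otherwise let $M=\lceil\theta\rceil$ and
$$\psi_m(x)=\min\{x^2,4^{-m}\}-\min\{x^2,4^{-m-1}\}.$$
Replacing $X_e^2$ by $\sum_{m<M}\psi_m(X_e)$ changes the sum by at most $|E|4^{-M}\le N$. The function $\psi_m$ vanishes for $|x|\le2^{-m-1}$, is at most $4^{-m}$, and is $2^{1-m}$-Lipschitz.

For $S\subseteq E$, define
$$\zeta_m(S)=\sup_{\|X\|_{\max}\le1}\Big|\sum_{e\in S}\varepsilon_e\psi_m(X_e)\Big|.$$
The Rademacher contraction principle [17] bounds $\mathbb E\zeta_m(S)$ by $2^{2-m}\,\mathbb E\sup_X|\sum_S\varepsilon_eX_e|$. By Grothendieck's inequality, the last supremum is at most twice the maximum over rank one sign matrices. There are at most $2^N$ of these, so
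$$\mathbb E\zeta_m(S)\le C2^{-m}\sqrt{N|S|}.$$

For $z\in\mathbb R^E$, put $S_m(z)=\{e:|z_e|>3\cdot2^{-m-3}\}$. With $S=S_m(z)$, define
$$\omega_m(z)=\frac{16^m\big(\zeta_m(S)-\mathbb E\zeta_m(S)\big)_+^2}{4|S|},$$
and let $\omega_m(z)=0$ if $S$ is empty. The bounded differences inequality [17] gives $\mathbb P(\omega_m(z)>u)\le e^{-2u}$, and so $\mathbb Ee^{\omega_m(z)}\le2$. By Markov's inequality, with probability at least $1-e^{-N\theta}$,
$$\sum_{m<M}\int e^{\omega_m}\,d\nu_{m+3}\le2Me^{N\theta}.$$

On this event, fix any $X$ with $\|X\|_{\max}\le1$. For each $m<M$ there is $z$ with $|z-X|\le2^{-m-3}$ and $\omega_m(z)\le\Gamma_{m+3}+CN\theta$. Its set $S_m=S_m(z)$ contains every $e$ with $\psi_m(X_e)\ne0$, and contains only coordinates with $|X_e|>2^{-m-2}$. In particular, $\sum_m4^{-m}|S_m|\le C\|\mathcal P_EX\|_F^2$. By Cauchy–Schwarz and Lemma 5,
$$\sum_{m<M}\zeta_m(S_m)\le C\Big(\sum_m4^{-m}|S_m|\Big)^{1/2}\Big(MN+\sum_m4^{-m}(\Gamma_{m+3}+N\theta)\Big)^{1/2}\le C\sqrt{N\theta}\,\|\mathcal P_EX\|_F.\qquad∎$$

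*Proof of Lemma 3.* Normalize $\|X\|_{\max}\le1$, and let $N=|I|+|J|\ge2$. There are at most $(ed/N)^N$ blocks with $N$ lines.

*Small blocks.* Suppose $N\le de^{-3\ell}$, so that $pN\le(N/d)^{2/3}$. The probability that some block with $N$ lines contains at least $3N$ observations is at most
$$\big[(ed/N)(epN/12)^3\big]^N\le(N/d)^N.$$
Outside this event, $\|\mathcal P_\Omega X\|_F^2$ and $p\|X\|_F^2$ are both at most $3N$, which suffices.

*Large blocks.* Suppose $N>de^{-3\ell}$, and put $\theta=7\ell$. Let $\Omega'$ be an independent copy of $\Omega$, and let $E$ be the part of $\Omega\triangle\Omega'$ in the block. Its mean size is at most $Npd/2$. By Chernoff's bound, $|E|\le N(pd+\theta)\le Ne^\theta$ except with probability $e^{-N\theta}$.

Apply Lemma 4 conditionally on $E$, writing $a=\|\mathcal P_\Omega X\|_F$ and $a'=\|\mathcal P_{\Omega'}X\|_F$. Except with total probability $2e^{-N\theta}$, every $X$ satisfies
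$$|a^2-a'^2|\le C\big(\sqrt{N\theta}(a+a')+N\theta\big).$$
Together with $|a-a'|\le a+a'$, this gives $|a-a'|\le C\sqrt{N\theta}$.

For each fixed $X\ne0$,
$$\mathbb E\big(a'-\sqrt p\|X\|_F\big)^2\le\frac{\operatorname{Var}(a'^2)}{\mathbb Ea'^2}\le1.$$
So $a'$ is within $2$ of $\sqrt p\|X\|_F$ with probability at least $3/4$. Fixing a violating $X$ for each bad $\Omega$, as in Lemma 2, shows that the block fails with probability at most $3e^{-7\ell N}$. There are at most $e^{4\ell N}$ such blocks.

In both cases, the failure probability for a given $N$ is at most $3\min\{N/d,e^{-3}\}^N$. The sum over $N\ge2$ is $O(d^{-2})$. ∎

## 4 Results for Specific Models

Throughout this section, $n\ge C\mu r(r+\log d)d_2$ and the event of Theorem 1 holds. For a large enough $C$, the factor in that theorem is at most $1/4$ whenever $\kappa_0(L)\le1/8$. All matrices and noise terms below may depend on $\Omega$.

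### 4.1 Matrix Completion

We observe $b=\mathcal P_\Omega L^*+\mathcal E$, with $\mathcal E$ supported on $\Omega$. Let $L^+$ be a best rank $r$ approximation of $L+p^{-1}(b-\mathcal P_\Omega L)$. This is the proximal step of [1] for the MCP or SCAD regularizer, whenever that step keeps the top $r$ singular values unchanged and removes the rest.

**Corollary 1.** *Let $L^*\in\mathcal M$ be nonzero with $\kappa_0(L^*)\le1/8$. No other member of $\mathcal M$ agrees with $L^*$ on $\Omega$. Moreover, if $L,L^+\in\mathcal M$, then*
$$\|L^+-L^*\|_F\le\tfrac12\|L-L^*\|_F+3p^{-1/2}\|\mathcal E\|_F.$$

*Proof.* Let $H=L-L^*$ and $H^+=L^+-L^*$. Uniqueness follows from $\|H\|_\Omega^2\ge\frac34\|H\|_F^2$.

For the second claim, $L^+$ approximates $L^*+H-p^{-1}\mathcal P_\Omega H+p^{-1}\mathcal E$ at least as well as $L^*$ does. Expanding the squares gives
$$\|H^+\|_F^2\le-2\mathcal R(H,H^+)+2p^{-1/2}\|\mathcal E\|_F\|H^+\|_\Omega.$$
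Now apply Theorem 1 to both terms. ∎

The contraction is conditional on the iterates being incoherent, which we do not prove globally. It holds locally by continuity if $\mathcal E=0$ and $L^*$ has rank $r$ and satisfies Definition 1 strictly. Theorem 2 shows that, for $r\ge C\log d$, even the uniqueness claim needs order $\mu r^2d$ entries.

### 4.2 Robust PCA

**Corollary 2.** *Let $L,L^*\in\mathcal M$, and suppose one of them has line constant at most $1/8$. Let $S,S^*$ be supported on $\Omega$, each with at most $\alpha pd_1$ nonzero entries per line, where $\alpha\mu r\le1/512$. If $b=\mathcal P_\Omega L^*+S^*+\mathcal E$, then*
$$\|L-L^*\|_F\le2p^{-1/2}\big(\|b-\mathcal P_\Omega L-S\|_F+\|\mathcal E\|_F\big).$$

*Proof.* Let $H=L-L^*$, and let $F$ be the union of the supports of $S$ and $S^*$. Use the decomposition (1) at the matrix that passes the test. Each line meets $F$ in at most $2\alpha pd_1$ entries, so the row norm bounds on $U,V,\bar V$ give
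$$\|\mathcal P_FH\|_F\le4\sqrt{2\alpha pd_1\beta}\,\|H\|_F\le\tfrac14\sqrt p\,\|H\|_F.$$
By Theorem 1, $\|\mathcal P_{\Omega\setminus F}H\|_F\ge\frac12\sqrt p\,\|H\|_F$. On $\Omega\setminus F$, the matrix $H$ equals $\mathcal E-(b-\mathcal P_\Omega L-S)$, and the result follows. ∎

The test may be run on the computed matrix $L$. Corollary 2 then certifies the output of any solver, including that of [1], from its incoherence, its residual, the sparsity of $S$, and $d$ small Gram matrices.

## 5 Conclusions

Entry sampling preserves the norms of all incoherent matrices at a sample size nearly linear in the rank. Rows and columns determine the isometry constants of all incoherent tangent spaces only at a sample size quadratic in the rank, and linear in the incoherence. We have not given a polynomial time method that recovers every matrix passing the line test at this threshold. It is also open whether a deterministic pattern can avoid the factor $r^2$.

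## References

[1] A. Sagan and J. E. Mitchell, *Provable low rank plus sparse matrix separation via nonconvex regularizers*, arXiv:2109.12713, 2021.

[2] B. Recht, *A simpler approach to matrix completion*, J. Mach. Learn. Res. 12, 2011.

[3] E. Hariri, *Optimal matrix completion*, arXiv:2611.40571, 2026.

[4] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, *Achieving order-optimal matrix completion via nuclear norm minimization*, arXiv:2612.05894, 2026.

[5] E. Hariri, *Optimal sampling and nonconvex recovery for matrix completion*, arXiv:2612.47139, 2026.

[6] J.-F. Cai, X. Lu and J. You, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048, 2026.

[7] J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, *Matrix completion in almost-verification time*, arXiv:2308.03661, 2023.

[8] S. Bhojanapalli and P. Jain, *Universal matrix completion*, arXiv:1402.2324, 2014.

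[9] R. Meka, P. Jain and I. S. Dhillon, *Guaranteed rank minimization via singular value projection*, arXiv:0909.5457, 2009.

[10] R. Foygel and N. Srebro, *Concentration-based guarantees for low-rank matrix reconstruction*, arXiv:1102.3923, 2011.

[11] U. Feige and E. Ofek, *Spectral techniques applied to sparse random graphs*, Random Structures Algorithms 27, 2005.

[12] I. Haviv and O. Regev, *The restricted isometry property of subsampled Fourier matrices*, SODA, 2016.

[13] N. Srebro and A. Shraibman, *Rank, trace-norm and max-norm*, COLT, 2005.

[14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[15] R. van Handel, *Chaining, interpolation and convexity II: the contraction principle*, Ann. Probab. 46, 2018.

[16] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 2012.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
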